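\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\SDP}{\mathsf{SDP}_2(\tilde{\bs A},\lambda)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\title{In the recovery of sparse vectors from quadratic measurements with linear terms, a null space argument suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cosse showed that a semidefinite program recovers an incoherent $k$-sparse vector $\bs x_0\in\mathbb S^{n-1}$ from fewer than $k^2$ Gaussian quadratic equations when these equations have a strong enough linear part. We give a short and self-contained proof of a stronger statement. If the linear and quadratic parts have weights $\lambda\in(0,1]$ and $1-\lambda$, then $m\gtrsim(k/\lambda^2+(1-\lambda)^2k^2)\log n$ equations suffice to recover all $k$-sparse unit vectors simultaneously. No incoherence, random signs or threshold on $\lambda$ are needed. The proof rests on the observation that a positive semidefinite matrix which competes with the lifted signal in entrywise $\ell_1$ norm has a first column which competes with the signal itself. Its only probabilistic input is the tail of a chi-squared variable.
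\end{abstract}

\section{Introduction}

\subsection{Linear terms, lifting and the square root bottleneck}

A $k$-sparse vector of $\mathbb R^n$ can be recovered by $\ell_1$ minimization from about $k\log n$ Gaussian linear equations~\cite{CRT}. One explanation, worked out by Kashin and Temlyakov~\cite{KT}, is geometric. The error of an $\ell_1$ minimizer has a small ratio between its $\ell_1$ and $\ell_2$ norms, while the kernel of a random matrix contains no such vector~\cite{Kashin,GG}.

Quadratic equations become linear once the unknown is lifted to a matrix, but the lift has $k^2$ nonzero entries. Convex programs that combine the $\ell_1$ and nuclear norms pay for all of them, up to the ambient dimension~\cite{LV,Oymak}. This is the square root bottleneck. Iterative methods can do better when the signal has a large entry~\cite{CosseII}.

Equations with both a linear and a quadratic part were lifted to a semidefinite program by Ohlsson, Yang, Dong, Verhaegen and Sastry~\cite{QBP}. Guided by the effect of an external field on spherical spin glasses~\cite{Belius}, Cosse~\cite{Cosse} showed that a strong linear part removes the bottleneck. His proof, the only one we know of, decomposes the error along the support and along a tangent space to the semidefinite cone. It inverts a sampling operator by means of the matrix Bernstein inequality, treats the signs of the signal with the Hanson--Wright inequality, and reaches the general case by perturbing the linear one. We show here that the geometric explanation from the linear theory is enough.

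We keep the setting of~\cite{Cosse}. We write $\|\bs X\|_{\ell_1}=\sum_{ij}|\bs X_{ij}|$, and $\|\bs X\|_F$ for the Frobenius norm. Let $n\ge2$ and $k\geq 1$, let $\bs x_0\in\mathbb S^{n-1}$ have support $S$ with $|S|\le k$, and set
\[
\bs X=\begin{bmatrix}1&\bs x^*\\ \bs x&\tilde{\bs X}\end{bmatrix},\qquad
\bs X_0=\begin{bmatrix}1&\bs x_0^*\\ \bs x_0&\bs x_0\bs x_0^*\end{bmatrix},\qquad
\tilde{\bs A}_i=\begin{bmatrix}0&\lambda\bs c_i^*\\ \lambda\bs c_i&(1-\lambda)\bs A_i\end{bmatrix}.
\]
All entries of the vectors $\bs c_i\in\mathbb R^n$ and matrices $\bs A_i\in\mathbb R^{n\times n}$ are independent standard Gaussians. From the measurements $b_i=\langle\tilde{\bs A}_i,\bs X_0\rangle$ one forms the program $\SDP$:
\begin{align}
\begin{split}
\min\quad&\|\bs X\|_{\ell_1}\\
\text{subject to}\quad&\langle\tilde{\bs A}_i,\bs X\rangle=b_i,\quad i=1,\dots,m,\\
&\bs X_{11}=1,\quad\Tr(\bs X)=2,\quad\bs X\succeq0.
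\end{split}\label{sdp}
\end{align}

\subsection{Main results}

Let $\tilde\mu_0=\sqrt k\,\|\bs x_0\|_\infty\ge1$ denote the normalized coherence of the signal. Theorem~1 of~\cite{Cosse} states that $\SDP$ recovers $\bs x_0$ with probability $1-o_n(1)$ when, up to logarithmic factors,
\begin{equation}
m\gtrsim k^2\tilde\mu_0^4(1-\lambda)^2/\lambda^2\qquad\text{and}\qquad\lambda\gtrsim\tilde\mu_0k^{-1/2}.\label{old}
\end{equation}
This has to be read together with $m\gtrsim k$, since the bound on $m$ in~\eqref{old} vanishes at $\lambda=1$. The condition $m\gtrsim k$ is not printed in that theorem, but it is assumed in its proof (Propositions 7--9 and Lemma 1 of~\cite{Cosse}), and Proposition~\ref{floor} below shows that the statement is false without it. We prove the following.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, if $\lambda\in(0,1]$ and
\begin{equation}
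m\ge C\left(\frac{k}{\lambda^2}+(1-\lambda)^2k^2\right)\log n,\label{new}
\end{equation}
then the following holds with probability at least $1-2e^{-m/24}$. For every $\bs x_0\in\mathbb S^{n-1}$ with at most $k$ nonzero entries, $\bs X_0$ is the unique solution of $\SDP$.
\end{theorem}

Theorem~\ref{main} contains the theorem of~\cite{Cosse}. Indeed, put $\rho=(1-\lambda)/\lambda$. Then $1/\lambda=1+\rho$ and $1-\lambda\le\rho$, so
\[
\frac{k}{\lambda^2}+(1-\lambda)^2k^2\le2k+3k^2\rho^2\le5\max\{k,\;k^2\tilde\mu_0^4\rho^2\},
\]
and the failure probability is at most $2/n$ once $C\ge24$. The coherence and the lower bound on $\lambda$, which Cosse suspected to be unnecessary, both disappear. In particular, for $\lambda\geq1/2$ and $1-\lambda\le k^{-1/2}$, every $k$-sparse unit vector is recovered from $O(k\log n)$ measurements.

The next proposition only serves to justify the above reading of~\eqref{old}. It is not used in the proof of Theorem~\ref{main}.

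\begin{proposition}\label{floor}
Fix $\lambda\in(0,1]$ and $\bs x_0\in\mathbb S^{n-1}$ with exactly $k$ nonzero entries. If $m\le k-2$, then almost surely $\bs X_0$ is not the unique solution of $\SDP$.
\end{proposition}

Section~\ref{secDescent} gives three deterministic bounds on the error of a minimizer. Section~\ref{secProof} deduces Theorem~\ref{main} from these bounds and from a classical fact on Gaussian kernels. That fact and Proposition~\ref{floor} are proved in section~\ref{secAux}.

\section{Descent directions in the setting of $\SDP$}\label{secDescent}

We will use twice the standard cone inequality of compressed sensing (see e.g.~\cite{CRT}). If $\bs u_0$ is supported on $T$ and $\|\bs u\|_1\le\|\bs u_0\|_1$, then $\|\bs u_{T^c}\|_1\le\|\bs u_0\|_1-\|\bs u_T\|_1\le\|(\bs u-\bs u_0)_T\|_1$, and hence
\begin{equation}
\|\bs u-\bs u_0\|_1\le2\|(\bs u-\bs u_0)_T\|_1.\label{cone}
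\end{equation}
Applied to the matrix $\bs X$, this inequality sees about $k^2$ nonzero entries. The point of the next proposition is that it also applies to the vector $\bs x$ alone, where it sees only $k$.

\begin{proposition}\label{descent}
Suppose that $\bs X\succeq0$, $\bs X_{11}=1$, $\Tr(\bs X)=2$ and $\|\bs X\|_{\ell_1}\le\|\bs X_0\|_{\ell_1}$. Then $\bs h=\bs x-\bs x_0$ and $\tilde{\bs H}=\tilde{\bs X}-\bs x_0\bs x_0^*$ satisfy
\begin{align}
\|\bs h\|_1&\le2\sqrt k\,\|\bs h\|_2,\label{a}\\
\|\tilde{\bs H}\|_{\ell_1}&\le4\sqrt k\,\|\bs h\|_2+2k\|\tilde{\bs H}\|_F,\label{b}\\
\|\tilde{\bs H}\|_F&\le4\|\bs h\|_2.\label{c}
\end{align}
\end{proposition}

\begin{proof}
The Schur complement $\bs Y=\tilde{\bs X}-\bs x\bs x^*$ is positive semidefinite. With $\bs\sigma=\sign(\bs x)$, this gives $\|\tilde{\bs X}\|_{\ell_1}\ge\bs\sigma^*\tilde{\bs X}\bs\sigma\ge\langle\bs\sigma,\bs x\rangle^2=\|\bs x\|_1^2$. Therefore
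\[
(1+\|\bs x\|_1)^2\le1+2\|\bs x\|_1+\|\tilde{\bs X}\|_{\ell_1}=\|\bs X\|_{\ell_1}\le\|\bs X_0\|_{\ell_1}=(1+\|\bs x_0\|_1)^2.
\]
So $\|\bs x\|_1\le\|\bs x_0\|_1$, and~\eqref{cone} with Cauchy--Schwarz gives~\eqref{a}.

Applying~\eqref{cone} to the entries of $\bs X$ and $\bs X_0$ gives
\[
\|\tilde{\bs H}\|_{\ell_1}\le\|\bs X-\bs X_0\|_{\ell_1}\le4\|\bs h_S\|_1+2\|\tilde{\bs H}_{S\times S}\|_{\ell_1},
\]
and~\eqref{b} follows by Cauchy--Schwarz.

Finally, $\Tr(\tilde{\bs X})=1$ gives $0\le\Tr(\bs Y)=1-\|\bs x\|_2^2$. Hence $\|\bs x\|_2\le1$ and
\[
\|\bs Y\|_F\le\Tr(\bs Y)\le2(1-\|\bs x\|_2)\le2\|\bs h\|_2.
\]
Since $\tilde{\bs H}=\bs x\bs h^*+\bs h\bs x_0^*+\bs Y$, the triangle inequality gives~\eqref{c}.
\end{proof}

Inequality~\eqref{c} is a quantitative form of an observation in the proof of~\cite[Proposition 2]{Cosse}: under the trace constraint, $\bs x=\bs x_0$ forces $\bs X=\bs X_0$.

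\section{Unique recovery for general $\lambda$}\label{secProof}

\subsection{Proof of Theorem~\ref{main}}

Randomness enters only through the following weak form of the theorem of Kashin~\cite{Kashin} and Garnaev and Gluskin~\cite{GG}. We prove it in full in section~\ref{secKernel}.

\begin{proposition}\label{kernel}
Let $\bs\Phi$ be an $m\times N$ matrix of independent standard Gaussians, let $R\ge1$, and suppose that $m\ge120R^2\log(2N)$. With probability at least $1-2e^{-m/24}$, the only $\bs z\in\ker\bs\Phi$ with $\|\bs z\|_1\le R\|\bs z\|_2$ is $\bs z=\bs0$.
\end{proposition}

Let $N=n+n^2$, and let the $i$th row of $\bs\Phi$ list the entries of $\bs c_i$ and $\bs A_i$. Take
\[
R=2\sqrt k/\lambda+6(1-\lambda)k.
\]
We have $R^2\le40\,(k/\lambda^2+(1-\lambda)^2k^2)$ and $2N\le n^4$. Thus~\eqref{new} with $C=19200$ implies the hypothesis of Proposition~\ref{kernel}. We work on the event of that proposition, which does not involve $\bs x_0$.

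Let $\bs X$ be feasible for~\eqref{sdp} with $\|\bs X\|_{\ell_1}\le\|\bs X_0\|_{\ell_1}$, and define $\bs h$ and $\tilde{\bs H}$ as in Proposition~\ref{descent}. The measurement constraints read $2\lambda\langle\bs c_i,\bs h\rangle+(1-\lambda)\langle\bs A_i,\tilde{\bs H}\rangle=0$. In other words,
\[
\bs z=\big(2\lambda\bs h,\;(1-\lambda)\tilde{\bs H}\big)\in\mathbb R^N
\]
lies in $\ker\bs\Phi$. By the definition of $\bs z$ and by~\eqref{c},
\begin{equation}
\|\bs h\|_2\le\frac{\|\bs z\|_2}{2\lambda},\qquad
\|\tilde{\bs H}\|_F\le4\lambda\|\bs h\|_2+(1-\lambda)\|\tilde{\bs H}\|_F\le3\|\bs z\|_2.\label{l2}
\end{equation}
Using~\eqref{a} and~\eqref{b}, and then~\eqref{l2}, we get
\[
\|\bs z\|_1=2\lambda\|\bs h\|_1+(1-\lambda)\|\tilde{\bs H}\|_{\ell_1}
\le4\sqrt k\,\|\bs h\|_2+2(1-\lambda)k\|\tilde{\bs H}\|_F\le R\|\bs z\|_2.
\]
Hence $\bs z=\bs0$, and~\eqref{l2} gives $\bs X=\bs X_0$. Since $\bs X_0$ is feasible, it is the unique solution.\qed

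\subsection{Auxiliary results}\label{secAux}

\subsubsection{Proof of Proposition~\ref{kernel}}\label{secKernel}

The argument is Maurey's empirical method~\cite{Pisier}, used in the manner of Oliveira's transfer principle~\cite[Lemma 5.1]{Oliveira}.

For a fixed $\bs v\ne\bs0$, the ratio $Q=\|\bs\Phi\bs v\|_2^2/\|\bs v\|_2^2$ is chi-squared with $m$ degrees of freedom, so $\mathbb Ee^{\theta Q}=(1-2\theta)^{-m/2}$ for $\theta<1/2$. Markov's inequality with $\theta=-1/2$ and $\theta=1/4$ gives
\[
P(Q\le m/2)\le(\sqrt e/2)^{m/2}\le e^{-m/12},\qquad P(Q\ge2m)\le(2/e)^{m/2}\le e^{-m/12}.
\]
Choose an integer $s$ with $4R^2<s\le5R^2$. Let $V$ be the set of sums of $s$ vectors from $\{\pm\bs e_1,\dots,\pm\bs e_N\}$, with repetitions allowed. Both $|V|$ and $N$ are at most $(2N)^s\le e^{m/24}$. By a union bound, with probability at least $1-2e^{-m/24}$,
\begin{equation}
\|\bs\Phi\bs v\|_2^2\ge\frac m2\|\bs v\|_2^2\quad\text{for all }\bs v\in V,\qquad
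\|\bs\Phi\bs e_j\|_2^2\le2m\quad\text{for all }j.\label{event}
\end{equation}

Fix a matrix $\bs\Phi$ satisfying~\eqref{event}, and let $\bs z\in\ker\bs\Phi$ with $\|\bs z\|_1=1$. Draw $\bs\xi_1,\dots,\bs\xi_s$ independently, each equal to $\sign(z_j)\bs e_j$ with probability $|z_j|$. Their sum $\bs v$ lies in $V$ and has mean $s\bs z$. The vectors $\bs\Phi\bs\xi_t$ are independent with mean $\bs\Phi\bs z=\bs0$. Taking expectations over the $\bs\xi_t$ only, Jensen's inequality and~\eqref{event} give
\[
\frac m2s^2\|\bs z\|_2^2\le\frac m2\,\mathbb E\|\bs v\|_2^2\le\mathbb E\|\bs\Phi\bs v\|_2^2=\sum_{t=1}^s\mathbb E\|\bs\Phi\bs\xi_t\|_2^2\le2ms.
\]
Thus $\|\bs z\|_2^2\le4/s<1/R^2$, that is, $R\|\bs z\|_2<\|\bs z\|_1$. By homogeneity this holds for every nonzero $\bs z\in\ker\bs\Phi$.\qed

\subsubsection{Proof of Proposition~\ref{floor}}

We identify the vectors supported on $S$ with $\mathbb R^k$. Let $f_i(\bs x)=2\lambda\langle\bs c_i,\bs x\rangle+(1-\lambda)\bs x^*\bs A_i\bs x$, and let $M$ be the set of unit vectors $\bs x\in\mathbb R^k$ with $f_i(\bs x)=b_i$ for all $i$. Each $\bs x\in M$ lifts to a feasible rank one matrix with objective value $(1+\|\bs x\|_1)^2$. It therefore suffices to find $\bs x\in M\setminus\{\bs x_0\}$ with $\|\bs x\|_1\le\|\bs x_0\|_1$.

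Put $\bs\sigma=\sign(\bs x_0)$. The gradients $\bs g_i=\nabla f_i(\bs x_0)\in\mathbb R^k$ are independent, and they have densities because $\lambda>0$. Since $m+2\le k$, almost surely each $\bs g_i$ lies outside the span of $\bs x_0,\bs\sigma,\bs g_1,\dots,\bs g_{i-1}$. By the implicit function theorem, $M$ is then a manifold of dimension $k-1-m\ge1$ near $\bs x_0$.

If $\bs\sigma$ is parallel to $\bs x_0$, then $\|\bs x_0\|_1=\sqrt k$, and any other point of $M$ will do. Otherwise $\bs\sigma,\bs x_0,\bs g_1,\dots,\bs g_m$ are linearly independent. By the Lagrange multiplier rule, $\bs x_0$ is then not a local minimizer of $\langle\bs\sigma,\bs x\rangle$ on $M$, and this function equals $\|\bs x\|_1$ near $\bs x_0$.\qed

\end{document}
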